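# WHETHER POLL-ONLY FILTER PATTERN SEARCH SOLVES A LINEAR MIXED VARIABLE PROBLEM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The filter pattern search algorithm of Abramson, Audet and Dennis may converge to a point that is not stationary. We show that the successful cases have no effective characterization, even for linear data, when the SEARCH step is empty and the mesh size is halved after each unsuccessful iteration. We construct one problem with two continuous variables, together with a computable family of category-dependent direction sets. With best feasible poll centers, no coarsening and a small initial mesh, the algorithm either converges to the optimal value from every feasible point of a given category, or fails to do so from almost every such point. It is undecidable which case occurs. We also construct one linear program on which, for coordinate directions, the set of rational initial data leading to the optimum is $\Pi_2$-complete. This second result holds for all computable rules for choosing the poll center, ordering the poll and coarsening the mesh.

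**Key words:** *pattern search algorithm, filter methods, mixed variable programming, categorical variables, extended poll, undecidability*

**Mathematics Subject Classification:** *90C56, 65K05, 90C60, 03D35*

## 1 Introduction

We establish a limit on the convergence theory that is possible for the filter mixed variable pattern search (Filter-MVPS) algorithm of Abramson, Audet and Dennis [2]. The algorithm addresses the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad C(x)\le 0, \tag{1.1}$$

where $x=(x^c,x^d)$ has a continuous part and a categorical part. For each category, $X$ restricts $x^c$ to a polyhedron. The poll directions must conform to the boundary of $X$, but they need not conform to the constraints $C$, which are handled by a filter.

Torczon [19] proved that pattern search has a stationary limit point on smooth unconstrained problems with bounded level sets. Lewis and Torczon [16] obtained Karush–Kuhn–Tucker (KKT) points under linear constraints by using conforming directions. Audet and Dennis introduced categorical variables and the EXTENDED POLL step in [4], and the filter in [5]. The algorithm of [2] combines these devices and gives each category its own directions. Its results for $f$ place the negative gradient in the polar of a cone that depends on the run.

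Audet and Dennis [5] showed by example that the filter method can miss the KKT points. Audet [3] gave examples for other parts of the theory, and Huang and Zhang [13] analyzed nonconvergence of probabilistic direct search. Later algorithms [1, 6, 7] obtain stronger guarantees from asymptotically dense directions. These works leave open a natural way to improve [2]: find a checkable condition on the problem, the directions and the starting point that says exactly when the algorithm succeeds.

We prove that no such condition exists, even when $f$ and $C$ are linear in $x^c$ and the solution is known to be the origin. We assume an empty SEARCH step and a mesh size that is halved after each unsuccessful iteration. Theorem 5.3 needs only two continuous variables, and its outcome is the same for almost all feasible starting points in a given category. It assumes best feasible poll centers, no coarsening and a small initial mesh. Theorem 4.2 uses one linear program of large fixed dimension and special starting points, but it allows any choice of poll centers, poll order and coarsening.

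The closest results known to us concern other algorithms. Disser and Skutella [10] showed that the simplex method implicitly solves NP-hard problems. Fearnley and Savani [11] showed that predicting its output under Dantzig's rule is PSPACE-complete. Chatziafratis, Roughgarden and Wang [8] encoded polynomial-space computations in online gradient descent. In noncomputability results such as [15], the difficulty lies in the optimization problem itself, which is trivial here. We know of no earlier undecidability result for pattern search.

Several of our tools are classical. The encoding of counters by prime exponents is due to Minsky [17]. Conway [9] recast it as a generalized Collatz map, and Kurtz and Simon [14] proved $\Pi_2$-completeness for such maps. Section 4 treats slacks as the places of a Petri net, and it is known that such nets become universal when zero tests or priorities are added [12]. Our contribution is to obtain these tests from mesh refinement and from the EXTENDED POLL step, within a bounded descent for a linear objective.

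Section 2 fixes a universal machine. Section 3 recalls the algorithm and identifies two cases that can be settled. Section 4 treats linear programs, and Section 5 treats mixed variable problems in the plane.

**Notation.** Coordinate vectors are written $\mathbf e_j$, and $\mathbf 1$ is the vector of ones. For an integer $e\ge0$, $W_e$ is the $e$-th recursively enumerable (r.e.) set, and $|W_e|\le\infty$ is its cardinality. Arithmetic is exact.

## 2 Counter Machines

A set is $\Pi_2$ if membership in it can be written as "for all $j$ there exists $k$", followed by a decidable condition. We use two standard facts [18]. The set $\{e:W_e=\emptyset\}$ is not r.e. The set $\{e:|W_e|=\infty\}$ is $\Pi_2$-complete, so neither it nor its complement is r.e.

**Lemma 2.1.** There exist an even integer $P\geq2$, a finite set $Q$ with distinct elements $q_0,q_*$, and maps

$$\delta:Q\times\{0,\dots,P-1\}\to Q,\qquad a:Q\times\{0,\dots,P-1\}\to\{1/P,\,2/P,\dots,P\}$$

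with the following property. For every $e$, put $N_e=2^e(4P+1)$. Along the orbit of $(q_0,N_e)$ under

$$(q,N)\mapsto\big(\delta(q,r),\,a(q,r)N\big),\qquad r=N \bmod P, \tag{2.1}$$

$N$ is always an integer greater than $4P$, and $q_*$ is visited exactly $|W_e|$ times.

*Proof.* Take a program that, on input $e$, runs forever and executes a marked instruction once for each element of $W_e$. By Minsky's theorem [17], it can be written with finitely many counters $n_i\ge0$ and two kinds of instruction. The first increments a counter and jumps. The second tests a counter, decrements it if it is positive, and jumps according to the test. Initially $n_1=e$ and the other counters are zero.

Let $Q$ be the set of instructions, with $q_0$ the first and $q_*$ the marked one. Assign distinct primes $\ell_i$ to the counters, with $\ell_1=2$. Put $P=\prod\ell_i$ and $N=(4P+1)\prod\ell_i^{n_i}$. Then $n_i>0$ exactly when $\ell_i$ divides $r$, and each instruction multiplies $N$ by $\ell_i$, $1/\ell_i$ or $1$. $\square$

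We fix this machine, together with a power of two $B=2^K\ge16P$.

## 3 The Filter-MVPS Algorithm

### 3.1 Description of the Algorithm

Constraint violation is measured by $h=\|C_+\|_2^2$, and points outside $X$ are discarded. A feasible trial point is *unfiltered* if it improves on the best feasible value. An infeasible trial point is unfiltered if its violation is below a bound $h_{\max}$ and no earlier infeasible point is at least as good in both $h$ and $f$.

There are two incumbents. The best feasible point $p^F$ minimizes $f$ among the feasible points evaluated so far. The least infeasible point $p^I$ minimizes $(h,f)$ lexicographically among the infeasible ones with $h<h_{\max}$. A trial point that is strictly better than the corresponding incumbent is unfiltered. A point that has been evaluated is filtered in all later iterations.

Iteration $k$ selects either incumbent as its poll center $p$. The POLL step examines the points $(p^c+\Delta_kd,\,p^d)$, with $d$ in the positive spanning set of the category of $p$, and the discrete neighbors of $p$. It may use any order, and it may stop at the first unfiltered point.

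If the POLL step finds no unfiltered point, an EXTENDED POLL is performed from each feasible neighbor $y$ with

$$f(p^F)<f(y)<f(p^F)+\xi_k,\qquad \text{where } \xi_k\ge\xi>0 .$$

This is a sequence of polls at mesh size $\Delta_k$ that starts at $y$ and keeps its own local filter. It ends when it finds a point that is unfiltered for the main filter, or when a poll yields nothing unfiltered for the local filter. Infeasible neighbors have a second trigger, which our constructions never meet.

An iteration is *successful* if it finds an unfiltered point. The mesh size is then retained or coarsened. We use the following rules.

**R1:** The SEARCH step is empty. The direction sets are integer, and each poll set uses all directions of its category. An unsuccessful iteration halves $\Delta_k$, and a successful one multiplies it by $2^{m_k}$, with $m_k\in\{0,\dots,m_{\max}\}$.

**R2:** Every poll center is the best feasible point, of the main or the local filter as appropriate, and $m_k=0$ for all $k$.

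Rule R1 holds throughout. Rule R2 is assumed only where it is stated. Its choice of poll center is the one under which Section 5.5 of [2] proves its results for $f$. A *run* is any sequence of iterations allowed by the rules in force.

### 3.2 Mesh Size Behavior and Limit Points

The first lemma is the usual lattice argument [19].

**Lemma 3.1.** Suppose that there is one category and that the trial points of a run are bounded. For every $\mu=2^{-t}\Delta_0$ with integer $t\ge0$, there is a first unsuccessful iteration with $\Delta_k=\mu$. Up to that iteration, all mesh sizes belong to $\{\mu,2\mu,4\mu,\dots\}$.

*Proof.* The mesh size cannot fall below $\mu$ without such an iteration. Until it does, the trial points lie in a bounded subset of finitely many translates of $\mu\mathbb Z^{n^c}$, and this subset is finite. Each successful iteration evaluates a new point of it. Hence there are finitely many successes, and repeated halving then produces the required iteration. $\square$

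Suppose now that $f$ and $C$ are affine in $x^c$. Call a feasible point a *trap* if it is not optimal within its category, and every descent direction in the direction set of that category violates an active constraint of $C$ or $X$. The next result follows the conformity argument of [16]. It marks the boundary of what can be decided.

**Proposition 3.2.** Assume R1–R2, and let $f$ and $C$ be affine in $x^c$.

1. Every limit of poll centers along unsuccessful iterations with $\Delta_k\to0$ is optimal within its category or is a trap. If there is one continuous variable, there are no traps.
2. Suppose that there is one category and that the feasible level sets are bounded. Every run from every feasible starting point converges to the optimal value if and only if there is no trap. For rational data, this condition is decidable.

*Proof.* A limit that is neither optimal nor a trap has a descent poll direction $d$ that violates no active constraint. For large $k$ in the subsequence, the step $\Delta_kd$ is feasible and improving, a contradiction. On the line, a positive spanning set contains both orientations, so traps do not exist.

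For part 2, a run started at a trap never finds a better feasible point. If there is no trap, Lemma 3.1 and part 1 give an optimal limit point, and the incumbent values are monotone. The existence of a trap can be tested by enumerating the active sets and solving linear programs. $\square$

For linear data, part 1 plays the role of Corollary 5.18 of [2]. That corollary must be read for limit directions whose trial points do not decrease $f$, as its proof requires. A descent direction can also be filtered because its trial points are infeasible.

## 4 Linear Programs without Categorical Variables

The memory of the machine will be stored in the slacks $Ax\ge0$ of a linear program. A poll fails only when a certain slack is exhausted, so mesh refinement acts as a zero test.

### 4.1 Construction of the Problem

The rows of $A$ are called *cells*. Four of them are registers, $R,R',V,V'$. The others are control cells $(\pi,r)$, where $r\in\{0,\dots,P-1\}$ and $\pi$ is one of the *passes* in the table below. Here $q\in Q$ and $0\le j<P$.

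| Pass $\pi$ | Source | Target | Yield $\omega$ | Successor $\sigma(\pi,r)$ |
|---|---|---|---|---|
| read$(q)$ | $R$ | $R'$ | $1/B$ | write$(q,r)$ |
| write$(q,j)$ with $\delta(q,j)\ne q_*$ | $R'$ | $R$ | $a(q,j)/B$ | read$(\delta(q,j))$ |
| write$(q,j)$ with $\delta(q,j)=q_*$ | $R'$ | $R$ | $a(q,j)/B^3$ | pay |
| pay | $V$ | $V'$ | $1/B$ | pay$'$ |
| pay$'$ | $V'$ | $V$ | $1/B$ | read$(q_*)$ |

For each control cell $(\pi,r)$, the matrix $A$ has the two columns

$$\begin{aligned}
\mathrm{copy}(\pi,r)&=-\mathbf e_{(\pi,r)}+\mathbf e_{(\pi,\,r+1 \bmod P)}-\mathbf e_{\rm source}+\omega\,\mathbf e_{\rm target},\\
\mathrm{exit}(\pi,r)&=-B\,\mathbf e_{(\pi,r)}+\mathbf e_{(\sigma(\pi,r),\,0)}.
\end{aligned}$$

Let $n$ be the number of columns. Every column sum is at most $-1/2$, and $PB^3A$ is an integer matrix.

The matrix $A$ has full row rank. Indeed, suppose that $y^TA=0$. The exit columns give $By_{(\pi,r)}=y_{(\sigma(\pi,r),0)}$, so $y$ vanishes on the control cells. The copy columns then give $y_{\rm source}=\omega y_{\rm target}$. Every register is a source and every $\omega$ lies in $(0,1)$, so $y=0$.

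Put $A^+=A^T(AA^T)^{-1}$ and $U=5+\max\{\|A^+s\|_\infty:\|s\|_1\le2\}$. The linear program is

$$\begin{aligned}
\min\quad & f(x,u)=\mathbf 1^TAx+u\\
\text{s.t.}\quad & C(x,u)=(-PB^3Ax,\ -u/4)\le0,\qquad (x,u)\in X=[-U,U]^n\times[-1,1].
\end{aligned} \tag{4.1}$$

It has a strictly feasible point, and its optimal value $0$ is attained at the origin. The variable $u$ will keep the infeasible incumbent in step with the feasible one.

Only the initial points depend on $e$. Write $\mu_t=2^{-t}$, and let $t_0$ be the least integer with $(N_e+1)\mu_{t_0}\le1$. Let $s^0$ hold $1$ in $V$, $N_e\mu_{t_0}$ in $R$, $\mu_{t_0}$ in $(\mathrm{read}(q_0),0)$, and zero elsewhere. With $x^0=A^+s^0$, the initial points are

$$(x^0,0)\quad\text{and}\quad(x^0,-\mu_{t_0}). \tag{4.2}$$

### 4.2 The Descent Path

The next lemma shows that, at each level of the mesh, there is only one feasible way to decrease $\mathbf 1^TAx$ by coordinate steps.

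**Lemma 4.1.** There are finite sequences $\Sigma_t$, $t\ge t_0$, of points of $(-U,U)^n$ with $Ax\ge0$, having the following properties.

1. $\Sigma_{t_0}$ starts at $x^0$, and $\Sigma_{t+1}$ starts at the last point $x^{(t)}$ of $\Sigma_t$. Each step within $\Sigma_t$ has the form $+\mu_t\mathbf e_j$.
2. If $x\in\Sigma_t$, $\Delta\in\{\mu_t,2\mu_t,4\mu_t,\dots\}$ and $A(x+\Delta\mathbf e_j)\ge0$, then $x+\Delta\mathbf e_j$ is the next point of $\Sigma_t$.
3. The concatenated sequence converges to a point $\hat x$ with $\mathbf 1^TA\hat x=B^{-2|W_e|}$, where $B^{-\infty}=0$.

*Proof.* Say that $\pi$ *begins at level $\mu$ with count $m$* if $(\pi,0)$ holds $\mu$, the other control cells are empty, and the source holds $m\mu$ for a positive integer $m$.

Suppose that $(\pi,r)$ holds $\mu$ and is the only nonempty control cell. Every column draws on a control cell, so only two columns can be used for a step of length $\Delta$. The column $\mathrm{copy}(\pi,r)$ requires $\Delta\le\mu$ and at least $\Delta$ in the source. The column $\mathrm{exit}(\pi,r)$ requires $\Delta\le\mu/B$.

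At level $\mu$, the only possibility with $\Delta\ge\mu$ is therefore a copy step of length $\mu$. After $m$ such steps the source is empty, the target has gained $\omega m\mu$, and the nonempty control cell is $(\pi,r)$ with $r=m\bmod P$. This ends the sequence at level $\mu$. At the levels $\mu/2,\dots,2\mu/B$ no step is possible, and each sequence is a single point. At level $\mu/B$, the only possibility is the exit step of length $\mu/B$. It empties $(\pi,r)$ and places $\mu/B$ in $(\sigma(\pi,r),0)$.

Now suppose that read$(q)$ begins at level $\mu$ with count $N$, that $R'$ and $V'$ are empty, and that $V$ holds a positive multiple $v$ of $\mu$. This is true initially, with $(q,N,v)=(q_0,N_e,1)$. Let $r=N\bmod P$. Then write$(q,r)$ begins at level $\mu/B$ with count $N$, and there are two cases.

- If $\delta(q,r)\ne q_*$, the write pass leaves $a(q,r)N\mu/B^2$ in $R$. Hence read$(\delta(q,r))$ begins at level $\mu/B^2$ with count $a(q,r)N$.
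- If $\delta(q,r)=q_*$, the write pass leaves $a(q,r)N\mu/B^4$ in $R$. The two pay passes begin at levels $\mu/B^2$ and $\mu/B^3$, both with count $vB^2/\mu$, and they replace $v$ by $v/B^2$. Hence read$(q_*)$ begins at level $\mu/B^4$ with count $a(q,r)N$.

In both cases our supposition holds again, for the next pair in the orbit (2.1). Induction gives parts 1 and 2.

Each step of length $\mu$ lowers $\mathbf 1^TAx\ge0$ by at least $\mu/2$, and the initial value is at most $2$. The path thus has length at most $4$, stays in $(-U,U)^n$ and converges. At the beginning of a read pass, $\mathbf 1^TAx=v+N\mu+\mu$. From one read pass to the next, $N\mu$ and $\mu$ are multiplied by at most $P/B^2$. Finally, $v$ is divided by $B^2$ once for each visit to $q_*$. This proves part 3. $\square$

### 4.3 Results for the Objective Function

We now show that no allowed choice takes the algorithm off this path.

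**Theorem 4.2.** Apply the algorithm to (4.1) under R1, with the directions $\pm\mathbf e_j$ in $\mathbb R^{n+1}$, $\Delta_0=1$, $h_{\max}\ge1$ and the initial points (4.2). In every run, both incumbents converge to $(\hat x,0)$, and

$$f(\hat x,0)=B^{-2|W_e|}.$$

In particular, the limit is a KKT point if and only if $W_e$ is infinite.

*Proof.* Divide the run into stages $t=t_0,t_0+1,\dots$, where stage $t$ ends with the first unsuccessful iteration at mesh size $\mu_t$. By Lemma 3.1, each stage is finite and uses only the mesh sizes $\mu_t,2\mu_t,\dots$. Its trial points lie in $(x^0,0)+\mu_t\mathbb Z^{n+1}$. We claim that, throughout stage $t$,

$$p^F\in\Sigma_t\times\{0,\mu_t,2\mu_t,\dots\},\qquad p^I\in\Sigma_t\times\{-\mu_t,-2\mu_t\}. \tag{4.3}$$

This holds at the start of stage $t_0$.

Assume (4.3), so that $h(p^I)\le\mu_t^2/4$. At every trial point, the entries of $PB^3Ax$ are multiples of $\mu_t$. A trial point that violates $Ax\ge0$ therefore has $h\ge\mu_t^2$ and cannot become an incumbent. Neither can a trial point with $u<-2\mu_t$. Thus a new incumbent obtained by changing $u$ satisfies (4.3).

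A new incumbent obtained by changing $x$ satisfies $Ax\ge0$, so it has the same violation as the poll center. It must then have a smaller objective value, and the step is $+\Delta_k\mathbf e_j$ for some $j$. By Lemma 4.1, its $x$-part is the next point of $\Sigma_t$. Hence (4.3) persists during the stage.

Let $(x,u)$ be the poll center in the last iteration of the stage. If $x\ne x^{(t)}$, the next point of $\Sigma_t$, with the same $u$, is a poll point that improves on the center. If $u\ge\mu_t$ or $u=-2\mu_t$, moving $u$ toward zero by $\mu_t$ improves on the center. Both cases are impossible in an unsuccessful iteration.

The center is therefore one of $(x^{(t)},0)$ and $(x^{(t)},-\mu_t)$, and the other is a filtered poll point. These two points are strictly better than all other candidates for $p^F$ and $p^I$ allowed by (4.3), so they are the incumbents. Since $\mu_t=2\mu_{t+1}$, (4.3) holds at the start of the next stage.

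By (4.3), $p^I\to(\hat x,0)$. In a stage $t>t_0$, the incumbent $p^F=(x,u)$ is no worse than $(x^{(t-1)},0)$. Hence $0\le u\le\mathbf 1^TA(x^{(t-1)}-x^{(t)})\to0$, and $p^F\to(\hat x,0)$ as well. Lemma 4.1 gives the limiting value, and the KKT points of a linear program are its minimizers. $\square$

**Corollary 4.3.** In the setting of Theorem 4.2, fix a rational $h_{\max}\geq1$ and any computable rules for the poll center, the poll order, the stopping of polls and the coarsening.

1. The set of rational initial data for which $f(p_k^F)\to0$ is $\Pi_2$-complete.
2. There is no computable rational-valued function $\varepsilon(e)>0$ with the following property: whenever the run from (4.2) converges to the optimum, $f(p_k^F)<1$ at the first iteration with $\Delta_k<\varepsilon(e)$.

*Proof.* Convergence means that for every $j\geq1$ there is a $k$ with $f(p_k^F)<1/j$, which is a $\Pi_2$ condition. Theorem 4.2 gives hardness.

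For part 2, compute from $e$ an index $e'$ such that $W_{e'}$ is infinite if $W_e\ne\emptyset$, and empty otherwise. Run the algorithm for $e'$ until $\Delta_k<\varepsilon(e')$, which happens by Lemma 3.1. If $W_e\neq\emptyset$, then $f(p_k^F)<1$ by hypothesis. Otherwise $f(p_k^F)\ge1$ by Theorem 4.2. This would decide whether $W_e$ is empty. $\square$

Part 2 complements the discussion of stalling after Proposition 5.20 of [2]. No computable mesh tolerance separates a run that has stalled for good from one that will resume and reach the optimum.

## 5 Mixed Variable Problems in the Plane

Theorem 4.2 needs many variables and special starting points. Categorical variables remove both needs. The categories supply the finite control, and the EXTENDED POLL step reads the remainder $N\bmod P$.

### 5.1 Construction of the Problem and Directions

The problem is

$$\min\ f(x,i)=c_i^Tx\quad\text{s.t.}\quad C(x,i)=-x\le0,\qquad (x,i)\in\mathbb R^2\times I, \tag{5.1}$$

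where $I$ is the finite set of categories in the table below. A neighbor of $(x,i)$ keeps $x$ and moves to one of the listed categories. Define the integers

$$\nu=P+1,\qquad b=PB,\qquad \lambda=4b,\qquad M=2\lambda P,\qquad H=MB,$$

$$\rho_r=\lambda r+\nu,\qquad \alpha_{q,r}=\lambda\, a(q,r)/B,\qquad m_e=H(\lambda N_e+\nu),\qquad T=4m_e+2 .$$

Note that $\alpha_{q,r}\le4P^2\le b/4$, and that $br+2\le\rho_r\le\lambda P-1$ for $0\le r<P$.

| Category $i$ | $c_i$ | Descent direction $d_i$ | Neighboring categories |
|---|---|---|---|
| start | $(1,1)$ | $(-1,0)$ and $(0,-2T)$ | load |
| load | $(2,2)$ | $(m_e,-T)$ | ready$(q_0)$ |
| ready$(q)$ | $(1,1)$ | $(0,-1)$ | read$(q)$ |
| read$(q)$ | $(2,2)$ | $HP(-\lambda,b)$ | all test$(q,r)$ if $q\ne q_*$, none if $q=q_*$ |
| test$(q,r)$ | $(M+2,2)$ | $H(-\rho_r,\,br+1)$ | clear$(q,r)$ |
| clear$(q,r)$ | $(1,1)$ | $(-1,0)$ | write$(q,r)$ |
| write$(q,r)$ | $(2,2)$ | $H(\alpha_{q,r},-b)$ | wait$(q,r)$ |
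| wait$(q,r)$ | $(2,M+2)$ | $H(\nu,-B)$ | ready$(\delta(q,r))$ |

In the category start, add the direction $(1,1)$ to the two listed. In every other category, use

$$D^i=\{d_i,\ -d_i+c_i^\perp,\ -d_i-c_i^\perp\},$$

where $c_i^\perp$ is $c_i$ rotated through a right angle. Each direction set is an integer positive basis of $\mathbb R^2$. The listed directions decrease $f$, and the others increase it.

Every category has its unique KKT point at $x=0$, with value $0$. The problem and its neighbor lists do not depend on $e$. Only the directions of start and load do.

### 5.2 Behavior of the Extended Poll

From now on we assume R1–R2. Positions and values in the proofs are given in units of the current mesh size, so halving the mesh doubles them. A direction is *blocked* at $x$ if one step along it leaves the nonnegative quadrant. The *walk* from $(x,i)$ is the finite sequence $x,\,x+d_i,\,x+2d_i,\dots$ in category $i$, continued until $d_i$ is blocked. The category start is never a neighbor, so it needs no walk.

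**Lemma 5.1.** Let $p$ be the best feasible point. After finitely many iterations that change neither $p$ nor the mesh size, the following occurs.

1. If some poll point or neighbor is feasible and better than $p$, one such point becomes the incumbent.
2. If not, suppose that $(M+2)f(p)<\xi$ in the original units, and that the walk from a strictly worse neighbor contains a point better than $p$. Then a better point on the walk from some neighbor becomes the incumbent.
3. If no poll point, neighbor or point of these walks is feasible and better than $p$, the mesh size is halved and $p$ is retained.

*Proof.* All neighbors are feasible. By R2, the centers of an EXTENDED POLL are successive points of the walk, because the other two directions increase $f$. The trial points therefore belong to a fixed finite set. Only finitely many iterations can succeed on account of infeasible points alone, and these change neither $p$ nor the mesh size.

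In any other iteration, the POLL step returns a better feasible point if it has one. Otherwise the EXTENDED POLL step follows the triggered walks until it meets a better point or exhausts them. Every neighbor $y$ satisfies $f(y)\le(M+2)f(p)$. Under the hypothesis of part 2, every strictly worse neighbor is therefore triggered. $\square$

Say that the incumbent *represents* $(q,N)$ if it lies in ready$(q)$ at

$$\big(H(\lambda N+\nu)+\epsilon_1,\ \epsilon_2\big),\qquad 0\le\epsilon_1<B,\quad 0\le\epsilon_2<1 . \tag{5.2}$$

The errors $\epsilon_1,\epsilon_2$ are arbitrary real numbers in these ranges. Refinement magnifies them, and the categories clear and ready reduce them again.

**Lemma 5.2.** Suppose that the incumbent $p$ represents a pair $(q,N)$ in an orbit of Lemma 2.1, and that $(M+2)f(p)<\xi$ in the original units. Let $r=N\bmod P$.

If $q\ne q_*$, a later incumbent represents $(\delta(q,r),a(q,r)N)$, with the mesh size divided by $B$. If $q=q_*$, the incumbents converge to a point that is not a KKT point.

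*Proof.* Incumbent values never increase, so the trigger hypothesis of Lemma 5.1 holds throughout.

*Step 1: division by $P$.* At (5.2), the direction $(0,-1)$ is blocked, and the neighbor in read$(q)$ has twice the incumbent value. Since $H\rho_r+\epsilon_1<H\lambda P$, its walk makes $(N-r)/P$ steps and ends at

$$v=\big(H\rho_r+\epsilon_1,\ Hb(N-r)+\epsilon_2\big).$$

Using $\epsilon_1+\epsilon_2<H$, $\lambda=4b$ and $N>4P$, we find that the value at $v$ is less than $2H(\lambda P+bN)<H\lambda N$. This is below the incumbent value, so the incumbent moves onto the walk. There, every neighbor is worse by $Mx_1>0$, and ordinary polls carry the incumbent to $v$.

If $q=q_*$, there are no neighbors. All later moves increase $x_2$ and decrease $x_1$, and they stay in a bounded level set. The incumbents converge to a point with $x_2>0$, which is not a KKT point. Assume from now on that $q\ne q_*$.

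*Step 2: identification of the remainder.* We first show that $\rho_{r'}$ does not divide $\rho_r$ when $r'\neq r$. The integer $\nu$ is odd and coprime to $P$, so $\rho_{r'}$ is coprime to $\lambda$. If it divided $\rho_r$, it would divide $\lambda(r-r')$ and hence $r-r'$. But $0<|r-r'|<P<\rho_{r'}$.

At $v$, the descent direction of read$(q)$ is blocked. Since $\epsilon_1<H$, the walk from $v$ in test$(q,r')$ makes $j\ge1$ steps only if $j\rho_{r'}\le\rho_r$. Its value then exceeds the incumbent value by

$$M\big(H(\rho_r-j\rho_{r'})+\epsilon_1\big)-2jH(\rho_{r'}-br'-1). \tag{5.3}$$

If $r'\ne r$, the first term is at least $MH$, while the subtracted term is at most $2H\rho_r<MH$. No such walk contains a better point.

If $r'=r$, the walk has exactly one step, and (5.3) is less than $MB-2H<0$. The incumbent therefore moves to test$(q,r)$, at

$$\big(\epsilon_1,\ H(bN+1)+\epsilon_2\big).$$

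*Step 3: reduction of the first error.* The descent direction of test$(q,r)$ is now blocked, and the neighbor in clear$(q,r)$ is better. It becomes the incumbent. In that category the neighbor always has twice the incumbent value, so polls reduce $\epsilon_1$ to its fractional part $\epsilon_1'\in[0,1)$.

*Step 4: multiplication.* Write $\alpha=\alpha_{q,r}$. The walk in write$(q,r)$ makes $N$ steps and ends at

$$w=\big(H\alpha N+\epsilon_1',\ H+\epsilon_2\big).$$

The value at $w$ is less than $2H(\alpha N+2)\le H(bN/2+4)\le HbN$, which is below the incumbent value. The incumbent moves onto this walk. There the neighbor is worse by $Mx_2>0$, and polls carry the incumbent to $w$.

*Step 5: refinement.* After $j\le K$ halvings, the incumbent is at $2^jw$. Its second coordinate lies in $[2^jH,\,2^{j+1}H)$. Since $b\ge2B$, the descent direction of write$(q,r)$ remains blocked. For $j<K$, the descent direction of wait$(q,r)$ is blocked too, so the mesh size is halved again.

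For $j=K$, the walk in wait$(q,r)$ makes exactly one step, to

$$\big(H(B\alpha N+\nu)+B\epsilon_1',\ B\epsilon_2\big).$$

Its value exceeds the incumbent value by $MB\epsilon_2-2H(B-\nu)<H-2H<0$, so it becomes the incumbent.

*Step 6: reduction of the second error.* The descent direction of wait$(q,r)$ is now blocked, and the neighbor in ready$(\delta(q,r))$ is better. As in Step 3, the incumbent moves there, and polls reduce its second coordinate to $[0,1)$. Finally, $B\alpha N=\lambda\,a(q,r)N$ and $B\epsilon_1'<B$. The incumbent therefore represents $(\delta(q,r),a(q,r)N)$. $\square$

### 5.3 Results for the Objective Function

It remains to show that the algorithm loads its own input from almost any starting point.

**Theorem 5.3.** Apply the algorithm to (5.1) under R1–R2, with the directions of Section 5.1 and

$$0<\Delta_0\le\frac{\xi}{(M+2)(2T+1)} .$$

Start from a single point $(x^0,\mathrm{start})$ with $x^0\ge0$.

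1. If $W_e=\emptyset$, then for every such $x^0$ and every run, the incumbent values converge to the optimal value $0$.
2. If $W_e\ne\emptyset$ and $x_2^0/(2T\Delta_0)$ is not a dyadic rational, then in every run the incumbents converge to a point that is not a KKT point. The excluded starting points lie on countably many lines.

*Proof.* In the category start, the neighbor has twice the incumbent value. At each mesh size, polls therefore continue until $x_1\in[0,1)$ and $x_2\in[0,2T)$. The point reached does not depend on the order of the steps. From the first such point onward, the incumbent value in the original units is less than $(2T+1)\Delta_0$. The trigger hypothesis of Lemmas 5.1 and 5.2 thus holds from then on.

At such a point, put $\theta=x_2/(2T)$. The walk in load makes one step if $\theta\ge1/2$, and none otherwise. That step leads to $(x_1+m_e,\,x_2-T)$, which is better than the incumbent exactly when

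$$x_1+x_2<2T-2m_e=\tfrac32T+1 .$$

The incumbent therefore moves to load whenever $\theta\in[1/2,3/4]$. If it does not move, the mesh size is halved and $\theta$ is replaced by $2\theta\bmod1$.

The first value of $\theta$ is the fractional part of $x_2^0/(2T\Delta_0)$. If this number is not a dyadic rational, its binary expansion contains the block $10$. Some iterate of $\theta$ then lies in $[1/2,3/4]$, so the incumbent reaches load. If the incumbent never reaches load, its value is less than $(2T+1)\Delta_k$ at each refinement and tends to zero.

On arrival in load, the second coordinate is less than $T$, so the descent direction is blocked. The neighbor in ready$(q_0)$ is better, and polls there reduce the second coordinate to $[0,1)$. The incumbent now represents $(q_0,N_e)$, and Lemma 5.2 applies repeatedly.

If $W_e\ne\emptyset$, the orbit reaches $q_*$, which proves part 2. If $W_e=\emptyset$, it never does. Each application of the lemma then divides the mesh size $\Delta$ by $B$ and multiplies $N\Delta$ by at most $P/B\le1/16$. A representing incumbent has value less than $H(\lambda N+\nu+1)\Delta$ in the original units, and this tends to zero. $\square$

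**Corollary 5.4.** Fix a rational $\xi>0$ and assume R1–R2. For problem (5.1), consider the choices of integer direction sets and rational $\Delta_0$ for which every run from every feasible point in the category start converges to the optimal value. This set of choices is not r.e. The same is true with "every feasible point" replaced by "almost every feasible point", or by "each point of some feasible set of positive measure".

*Proof.* The directions of Section 5.1 and the largest $\Delta_0$ allowed in Theorem 5.3 are computable from $e$. By that theorem, they belong to each of the three sets exactly when $W_e=\emptyset$. $\square$

Thus any effectively enumerable family of sufficient conditions on these parameters omits some choice that works from every feasible point in the category start.

### 5.4 Conclusions

For linear data and under R1, we have the following hierarchy.

- With one continuous variable and R2, every limit along unsuccessful iterations with vanishing mesh size is a KKT point of its category.
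- With one category, bounded feasible level sets and R2, convergence to the optimal value from all feasible starting points has an exact and decidable criterion.
- With two continuous variables, finitely many categories and R2, convergence from all feasible starting points of a given category is undecidable. It remains undecidable for almost all such points.
- For one fixed linear program and coordinate directions, convergence from given initial points is $\Pi_2$-complete under all computable rules for the poll center, poll order and coarsening. No computable mesh tolerance guarantees a gap below $1$, even among the runs that converge to the optimum.

These results concern the polling mechanism, on which the guarantees of [2] rest. They do not apply to a SEARCH step that solves the linear program, or to the dense direction sets of [1, 6, 7]. Within the class of [2], new sufficient conditions for reaching a KKT point can still be found, but no checkable condition is both necessary and sufficient.
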